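# The Number of Convex Cones Needed for Scalarization of Preferences on a Finite Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubinov and Gasimov scalarize a preference defined by a union of $m$ convex cones with a common interior point by a minimum of $m$ sublinear functions. We ask how large $m$ must be when there are $N$ alternatives and both the $n$ criteria and the cones can be chosen freely. Five criteria and $2\lceil\log_2N\rceil$ cones represent every reflexive relation. In the worst case, no number of criteria can reduce this number of cones by more than a factor $2+o(1)$, and four criteria require at least $N^{1/4-o(1)}$ cones. For pre-order relations and $4\le n\le N$, the worst-case number of cones is of order $\log_2(2N/n)$.

**Key words.** lower bounds, number of criteria, preferences, scalarization, unions of convex cones.

## 1. Introduction

A problem of vector optimization is specified by criteria $F=(f_1,\dots,f_n)$ on a set $X$ of alternatives and by a conic set $K\subset\mathbb R^n$. One writes $x\succeq y$ if $F(x)-F(y)\in K$. A convex cone always gives a pre-order relation, but other preferences appear as soon as several cones are combined. Suppose, for example, that $m$ experts use the same criteria but accept different trade-offs, described by convex cones $K_1,\dots,K_m$, and that $x\succeq y$ whenever one of them agrees. Then $K=\bigcup_iK_i$, and $\succeq$ may be nontransitive and may have cycles.

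Rubinov and Gasimov [14] developed scalarization and scalar duality for strongly star-shaped conic sets. Their main example is a union of $m$ closed convex cones with a common interior point $u$. For such a set the scalarizing function $p_{u,K}$ is the minimum of $m$ sublinear functions [14, Proposition 4.1], so its minimization splits into $m$ problems of the kind known for convex cones. For these sets they also note the uniform continuity of $p_{u,K}$, which enters their sufficient condition for a zero duality gap [14, Remark 8.1]. Unions of convex cones were studied further in [9].

In this paper we determine how far this construction reaches when $X$ has $N$ elements. Let $\mu(N,n)$ be the least $m$ such that every reflexive relation on $X$ is defined by $n$ criteria and $m$ cones of this kind. Let $\mu_a(N,n)$ and $\mu_p(N,n)$ be the corresponding numbers for acyclic relations and for pre-order relations. We prove the following bounds, where $\log=\log_2$ and $c,C>0$ are absolute constants.

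| Preferences | Too few criteria | Enough criteria |
|---|---|---|
| all | $\mu(N,4)\ge cN^{1/4}/\sqrt{\log N}$ | $\log N-2\log\log N-C\le\mu(N,n)\le2\lceil\log N\rceil$ for $n\ge5$ |
| acyclic | $\mu_a(N,3)\ge cN^{1/2}/\log N$ | $\log N-2\log\log N-C\le\mu_a(N,n)\le\lceil\log N\rceil$ for $n\ge4$ |
| pre-orders | $\mu_p(N,3)\ge cN^{1/2}/\log N$ | $c\log(2N/n)\le\mu_p(N,n)\le\log(N/n)+4$ for $4\le n\le N$ |

Thus five is exactly the number of criteria at which logarithmically many cones become sufficient for all preferences. The last row shows that nonconvex sets are useful even for transitive preferences. With $m$ cones the number of criteria drops to $O(1+N/2^m)$, but for some partial orders it cannot drop below $N/C^m$. This lower bound is the main result.

Earlier work treats the two parameters separately. For one Pareto cone, the least number of criteria is the dimension of a partial order [5], which can be as large as $\lfloor N/2\rfloor$ [8]. Karzand [11] minimizes the number of linear criteria for a given convex polyhedral cone. Lower bounds for dimension obtained by counting sign patterns go back to [2, 3] and were applied to revealed preferences in [4]. The case $m=1$ of our main bound follows easily from these ideas. If the number of criteria is unrestricted, the question becomes one of covering a relation by pre-orders. Such coverings underlie the maxmin representation of Nishimura and Ok [13], and decompositions into few partial orders are studied in [6]. Logarithmic bounds in this setting come from the arc-colouring argument of Harner and Entringer [7], which we also use. We know of no earlier bounds that link $n$ and $m$.

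A direct count of representations cannot give the main bound, because a single convex cone in $\mathbb R^4$ can encode about $N^2/4$ independent comparisons. (For the related fact about Minkowski sums, see [17].) We count instead only the separating functionals of a sparse set of pairs, in the spirit of the container method [15]. The partial orders are built on a modification of the graphs of Suk and Tomon [16].

Section 2 contains definitions and two known theorems. The upper bounds are proved in Section 3. Section 4 gives a lower bound valid for any number of criteria, and Section 5 deals with three and four criteria. Pre-order relations are examined in Section 6. Consequences for scalarization are collected in Section 7.

## 2. Preliminaries

Unless stated otherwise, $X$ is a set with $N\ge2$ elements. A *preference* is a reflexive relation $\succeq$ on $X$. It is *acyclic* if there are no distinct $x_1,\dots,x_k$, $k\ge2$, with $x_1\succeq\dots\succeq x_k\succeq x_1$. All convex cones contain $0$.

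DEFINITION 2.1. A *weak $(n,m)$-representation* of $\succeq$, where $n,m\ge1$, consists of a mapping $F:X\to\mathbb R^n$ and closed convex cones $K_1,\dots,K_m\subset\mathbb R^n$ such that
$$x\succeq y\iff F(x)-F(y)\in K_1\cup\dots\cup K_m .$$
It is an *$(n,m)$-representation* if, in addition, all $K_i$ differ from $\mathbb R^n$ and have a common interior point $u$.

We can increase $m$ by repeating a cone, and we can increase $n$ by passing to $(F,0)$ and $K_i\times\mathbb R$. In a weak representation, each cone defines a pre-order relation, and $\succeq$ is the union of these $m$ relations.

The scalarizing function of [14] is $p_{u,K}(v)=\inf\{\lambda:\lambda u-v\in K\}$. If $K=\{v:\ell_j(v)\ge0 \text{ for all } j\}$ for finitely many linear functions $\ell_j$ with $\ell_j(u)>0$, then
$$p_{u,K}(v)=\max_j\ell_j(v)/\ell_j(u).\tag{2.1}$$

We need two known results. The first is Warren's theorem [18], in the form that allows zero signs [1].

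THEOREM 2.1. *Let $s\ge v$. The signs of $s$ real polynomials of degree at most $d\ge1$ in $v$ variables take at most $(8eds/v)^v$ different values in $\{-,0,+\}^s$.*

The second is due to Janzer, Janzer, Methuku and Tardos [10, Theorem 1.6]. It sharpens a theorem of Marcus and Tardos [12].

THEOREM 2.2. *Consider $N$ linear orders on subsets of a set of $N$ symbols. If no three symbols appear in the same order in two of them, then the sum of their lengths is $O(N^{3/2})$.*

## 3. Universal Criteria and their Properties

Let $X=\{0,\dots,N-1\}$, and fix integers $w\ge1$ and $r\ge0$ with $w2^r\ge N$. Write
$$t=wj(t)+\rho(t),\qquad 0\le\rho(t)<w,\qquad j(t)=\sum_{k<r}\beta_k(t)2^k,\qquad \beta_k(t)\in\{0,1\}.$$
The sets on which $j(t)$ is constant are called *blocks*. Put
$$M=4N^3,\qquad \sigma(t)=\sum_{k<r}\beta_k(t)M^k .$$
Let $F:X\to\mathbb R^{w+3}$ consist of the four criteria $t,t^2,t^3,\sigma(t)$ and the indicator functions of the sets $\{t:\rho(t)=i\}$, $i=1,\dots,w-1$. Let $u$ be the third unit vector.

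A pair $(t,s)$ with $t>s$ has *level* $k\ge0$ if $k$ is the largest index with $\beta_k(t)\ne\beta_k(s)$. It has level $-1$ if $t$ and $s$ lie in the same block. We write $f[t,s]=f(t)-f(s)$. For pairs of level $-1$ we have $\sigma[t,s]=0$. For pairs of level $k\ge0$,
$$|\sigma[t,s]-M^k|\le M^k/(M-1).\tag{3.1}$$
In particular, $M^k/2\le\sigma[t,s]\le2M^k$.

PROPOSITION 3.1. *Let $R$ be a set of pairs of the same level $k$. If $k=-1$, assume that $R$ is transitive. Then there is a polyhedral cone $L\ne\mathbb R^{w+3}$ with $u\in\operatorname{int}L$ such that, for distinct $t,s\in X$,*
$$(t,s)\in R\Rightarrow F(t)-F(s)\in\operatorname{int}L,\qquad (t,s)\notin R\Rightarrow F(t)-F(s)\notin L .$$

*Proof.* Let $a\ne b$ and $(b,a)\notin R$. It suffices to find a linear combination $f$ of the criteria and of the constant $1$, with a nonnegative coefficient of $t^3$, such that
$$f[b,a]<0,\qquad f[t,s]\ge0\quad\text{for all }(t,s)\in R.\tag{3.2}$$
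Indeed, adding a small positive multiple of $t^3$ makes that coefficient positive and all inequalities in (3.2) strict. The coefficients then define a linear function $\ell$ with $\ell(u)>0$. We let $L$ be the intersection of the half-spaces $\{\ell\ge0\}$ over all such pairs $(b,a)$.

If $b<a$, take $f(t)=t$. Now let $b>a$, and let $l$ be the level of $(b,a)$.

(1) *Let $l>k$.* Take $f=-\sigma$ if $k=-1$, and $f(t)=2M^kt-\sigma(t)$ if $k\ge0$. Then (3.2) follows from (3.1) and $M>4N$.

(2) *Let $l<k$.* Take $f(t)=\sigma(t)-M^kt/(2N)$. On $R$ we have $f[t,s]\ge0$, while $f[b,a]\le2M^{k-1}-M^k/(2N)<0$.

(3) *Let $l=k\ge0$.* Put
$$P(t)=2t^3-3(a+b)t^2+6abt,\qquad\delta=(b-a)^3 .$$
Then $P'(t)=6(t-a)(t-b)$ and $P[b,a]=-\delta$. The digits $\beta_i$ with $i>k$ divide $X$ into intervals. A pair of level $k$ joins the upper part ($\beta_k=1$) and the lower part ($\beta_k=0$) of one interval.

Let $(t,s)\in R$. If this pair lies in the interval of $(b,a)$, then $s<b$ and $t>a$. Hence $P(s)\le P(a)$ and $P(t)\ge P(b)$, and one of these inequalities is strict. If it lies in another interval, then $P[t,s]>0$. Since $P$ takes integer values, in both cases $P[t,s]\ge1-\delta$.

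Take $f=P+(\delta-\frac12)M^{-k}\sigma$. By (3.1), on every pair of level $k$ the increment of the second term differs from $\delta-\frac12$ by at most $N^3/(M-1)<\frac12$. This gives (3.2).

(4) *Let $l=k=-1$.* Let $J=j(a)=j(b)$. Put $g(i)=1$ if $wJ+i=a$ or $(wJ+i,a)\in R$, and $g(i)=0$ otherwise. With $z=wJ+(w-1)/2$, take
$$f(t)=g(\rho(t))+(t-z)^3-(wJ+\rho(t)-z)^3 .$$
The first and the last terms depend only on $\rho(t)$, so $f$ has the required form. On block $J$ we have $f=g\circ\rho$. Hence $f[b,a]=-1$, and $f[t,s]\ge0$ for pairs of $R$ in this block, by transitivity.

For $j\ne J$, the function $\rho\mapsto(wj+\rho-z)^3-(wJ+\rho-z)^3$ has derivative at least
$$3\left(\tfrac{w+1}2\right)^2-3\left(\tfrac{w-1}2\right)^2\ge3$$
on $[0,w-1]$. Since $g$ takes only the values $0$ and $1$, the function $f$ is increasing on block $j$. ∎

THEOREM 3.1. *Let $r=\lceil\log N\rceil$.*

(1) *Every acyclic preference has a $(4,r)$-representation.*

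(2) *Every preference has a $(5,2r)$-representation, in which $F$ does not depend on the preference.*

*Proof.* Take $w=1$, so that there are no pairs of level $-1$.

(1) Number the alternatives so that $t\succeq s$ implies $t\ge s$. For each $k=0,\dots,r-1$, apply Proposition 3.1 to the set of pairs of level $k$ with $t\succeq s$.

(2) Use any numbering. Proposition 3.1 gives a cone $L_k$ for the pairs of level $k$ with $t\succeq s$, and a cone $L'_k$ for those with $s\succeq t$. The $2r$ cones $L_k$ and $-L'_k$ form a weak representation in $\mathbb R^4$. Each of them has the form $\{v:\ell_j(v)\ge0\text{ for all }j\}$. Replace it by
$$\{(v,\lambda)\in\mathbb R^5:\ell_j(v)+\lambda\ge0\text{ for all }j\},\tag{3.3}$$
and replace $F$ by $(F,0)$. The point $(0,1)$ is interior to all the new cones, and $(0,-1)$ belongs to none of them. ∎

THEOREM 3.2. *For each $m\ge1$, every pre-order relation has a $(\lceil N/2^{m-1}\rceil+3,\,m)$-representation.*

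*Proof.* Equivalent alternatives can be given the same image, so we may assume that $\succeq$ is a partial order. (If only one class remains, take a constant $F$.) Number the alternatives as in Theorem 3.1(1), and take $r=m-1$ and $w=\lceil N/2^{m-1}\rceil$. The pairs of level $-1$ with $t\succeq s$ form a transitive set. Apply Proposition 3.1 to each of the $m$ levels $-1,0,\dots,m-2$. ∎

## 4. Preferences that are not Unions of Few Pre-order Relations

Further criteria cannot reduce the number of cones in Theorem 3.1 by much.

THEOREM 4.1. *There is a constant $C$ such that, for every $N$, some acyclic preference on $N$ points is not a union of fewer than $\log N-2\log\log N-C$ pre-order relations. In particular, all its weak representations use at least this many cones.*

*Proof.* We may assume that $N$ is large. Let $X=\{1,\dots,N\}$ and $k=\lceil100\log N\rceil$. Put $x\succeq x$ for all $x$, and put $x\succeq y$ independently with probability $1/2$ for each pair $x>y$. With positive probability the following hold.

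(a) There are no disjoint $k$-element sets $A,B$ with $x\succeq y$ for all $x\in A$, $y\in B$.

(b) Every set $S$ with $|S|\ge k$ contains at least $|S|^2/8$ pairs $x\succeq y$ with $x\neq y$.

Indeed, (a) fails with probability at most $N^{2k}2^{-k^2}$. By Hoeffding's inequality, (b) fails with probability at most $\sum_{s\ge k}N^se^{-s^2/50}$. Both bounds tend to zero.

Let such a preference be the union of pre-orders $\succeq_1,\dots,\succeq_m$. For each $z$ and $i$, the sets $\{x\ne z:x\succeq_iz\}$ and $\{y\ne z:z\succeq_iy\}$ are disjoint. By transitivity and (a), one of them has fewer than $k$ elements. Define the *type* of $z$ as the set of all $i$ for which the first one does.

Some set $S$ with $|S|\ge N/2^m$ consists of points of one type. Each $\succeq_i$ has fewer than $k|S|$ pairs of distinct elements in $S$, so (b) gives $|S|\le8mk$. Thus either $m\ge\log N$ or $2^m\ge N/(8k\log N)$, and the result follows. ∎

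## 5. Three and Four Criteria

Proposition 3.1 rests on the fact that quadratically many differences of $N$ points can be extreme in a cone in $\mathbb R^4$. This is impossible in $\mathbb R^3$.

PROPOSITION 5.1. *Let $Z\subset\mathbb R^3$ have at most $N$ points, and let $L$ be the convex cone generated by a set $G\subset Z-Z$. Then $L$ is generated by $O(N^{3/2})$ elements of $G$.*

*Proof.* Suppose first that $V=L\cap(-L)$ is nonzero or that $\dim L\le2$. The space $V$ is positively spanned by $G\cap V$, hence by at most $2\dim V$ of these vectors (Steinitz's theorem). The image of $L$ in $\mathbb R^3/V$ is pointed and at most two-dimensional, so two more generators suffice.

Now let $L$ be pointed and three-dimensional. Number its extreme rays consecutively, so that generators of any three of them, taken in increasing order, have positive determinant. For each extreme ray choose one pair $(a,b)\in Z^2$ such that $a-b\in G$ generates it. For each $a\in Z$, list the points $b$ chosen with $a$ in the order of the rays. By Theorem 2.2, it is enough to show that three points $b_1,b_2,b_3$ cannot appear in this order in the lists of two points $a\ne a'$.

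Suppose they do. The vectors $v_j=a-b_j$ and $v'_j=a'-b_j$ generate six different extreme rays. Write $h=a'-a=\sum_j\lambda_jv_j$. Since $v'_j=v_j+h$, we have
$$\kappa:=1+\sum_j\lambda_j=\frac{\det(v'_1,v'_2,v'_3)}{\det(v_1,v_2,v_3)}>0,\qquad\kappa h=\sum_j\lambda_jv'_j .$$
Fix $j$. There is a linear function $\ell$ that vanishes at $v_j$ and is positive on all other extreme rays. Then $\ell(h)=\ell(v'_j)>0$, so $\lambda_i>0$ for some $i\ne j$. There is also a linear function $\ell'$ that vanishes at $v'_j$ and is positive on all other extreme rays. Then $\ell'(h)=-\ell'(v_j)<0$, so $\lambda_i<0$ for some $i\neq j$. Thus any two of the three numbers $\lambda_i$ have opposite signs, which is impossible. ∎

PROPOSITION 5.2. *The number of relations on $X$ of the form $F(x)-F(y)\in L_1\cup\dots\cup L_m$, with $F:X\to\mathbb R^3$ and convex cones $L_i$, is at most $2^{O(mN^{3/2}\log N)}$.*

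*Proof.* Replace each $L_i$ by the cone generated by the differences $F(x)-F(y)$ that it contains. This does not change the relation. By Proposition 5.1, each cone is now generated by the differences of $O(N^{3/2})$ pairs. There are $2^{O(mN^{3/2}\log N)}$ ways to name these pairs.

Consider the $3\times N^2$ matrix of all differences. By Carathéodory's theorem and Cramer's rule, the signs of its minors determine which columns lie in the cone generated by given columns. These minors are $O(N^6)$ polynomials of degree at most $3$ in $3N$ variables. By Theorem 2.1 they have $2^{O(N\log N)}$ sign patterns. ∎

THEOREM 5.1. *There is $c>0$ such that the following hold for every $N$.*

(1) *For some partial order on $N$ points, every weak $(3,m)$-representation has $m\ge cN^{1/2}/\log N$.*

(2) *For some symmetric preference on $N$ points, every $(4,m)$-representation has $m\ge cN^{1/4}/\sqrt{\log N}$.*

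*Proof.* (1) Divide $X$ into two almost equal parts. Any set of pairs from the first part to the second, together with the diagonal, is a partial order. There are $2^{\lfloor N^2/4\rfloor}$ such orders, and the result follows from Proposition 5.2.

(2) Consider a $(4,m)$-representation of a symmetric preference. Its common interior point $u$ is nonzero. Let $\pi:\mathbb R^4\to\mathbb R^3$ be a linear mapping with kernel $\mathbb Ru$, and put $L_{ij}=\pi(K_i\cap(-K_j))$. We claim that, with $v=F(x)-F(y)$,
$$x\succeq y\iff\pi v\in\bigcup_{i,j}L_{ij}.$$
If $x\succeq y$, then also $y\succeq x$, so $v\in K_i\cap(-K_j)$ for some $i,j$. Conversely, let $v+\lambda u\in K_i\cap(-K_j)$. If $\lambda\le0$, then $v\in K_i$. If $\lambda\ge0$, then $-v\in K_j$. By symmetry, $x\succeq y$ in both cases.

So the preference is counted in Proposition 5.2, with $m^2$ cones. There are $2^{N(N-1)/2}$ symmetric preferences, and the result follows. ∎

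*Remark 5.1.* Every preference does have a $(3,N^2)$-representation. Place $X$ in the plane so that no two connecting segments are parallel. Take the cone $\{0\}$ and one ray for each pair $x\succeq y$ with $x\ne y$, and lift these cones as in (3.3).

## 6. Pre-order Relations

We now show that the exponential gain in Theorem 3.2 cannot be exceeded. First we need a small directed graph with large chromatic number, in which paths with two arcs cannot be replaced by paths of other lengths. Suk and Tomon [16] constructed Hasse diagrams with polynomial chromatic number from incidences of points and lines. We replace their slopes by points of a cubic curve. The estimate of independent sets below is theirs.

PROPOSITION 6.1. *For each integer $q\ge2$ there is an acyclic directed graph $\Gamma$ with $q^{11}$ vertices and chromatic number at least $q/2$, with the following property. If $a\to b\to a'$, then every directed path from $a$ to $a'$ has exactly two arcs.*

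*Proof.* Let $I=\{0,\dots,q-1\}$, $G=\mathbb Z_{q^2}\times\mathbb Z_{q^3}\times\mathbb Z_{q^4}$ and $\varphi(s)=(s,s^2,s^3)\in G$. The vertices are the triples $(t,s,g)\in I\times I\times G$. There is an arc $(t,s,g)\to(t',s',g')$ if
$$t<t',\qquad s<s',\qquad g'-g=(t'-t)\varphi(s).$$
This graph is acyclic.

Consider a path with vertices $(t_i,s_i,g_i)$, $i=0,\dots,k$. For $j=1,2,3$, the integer $\sum_{i<k}(t_{i+1}-t_i)s_i^j$ lies in $[0,q^{j+1})$, so it is determined by $g_k-g_0$. For $j=0$ it equals $t_k-t_0$. Hence, for every polynomial $P$ of degree at most $3$, the sum
$$\sum_{i<k}(t_{i+1}-t_i)P(s_i)\tag{6.1}$$
depends only on the ends of the path.

Let $a\to b\to a'$, and let $s_0<s_*$ be the second coordinates of $a$ and $b$. For $P(s)=(s-s_0)(s-s_*)^2$, the sum (6.1) along this path is zero. Along any path from $a$ to $a'$ its terms are nonnegative, so $s_i\in\{s_0,s_*\}$ for all $i<k$. This gives $k\le2$. For $P(s)=s-s_0$ the sum is positive, which gives $k\ge2$.

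Call $(t,g)$ the *point* and $(s,g-t\varphi(s))$ the *line* of the vertex $(t,s,g)$. There are $q|G|$ points and $q|G|$ lines. Let $J$ be a set of more than $2q|G|$ vertices. Then some $(t',s,g')\in J$ has neither the least first coordinate among the vertices of $J$ with its line, nor the greatest second coordinate among those with its point. So $J$ contains a vertex $(t,s,g)$ with $t<t'$ and $g'-g=(t'-t)\varphi(s)$, and a vertex $(t',s',g')$ with $s'>s$. These two are joined by an arc. Hence the chromatic number is at least $q^2|G|/(2q|G|)=q/2$. ∎

Fix $m\ge1$ and put
$$\tau=2^m,\quad T=(4\tau)^{11},\quad\varepsilon=\frac1{2m\tau},\quad D=\frac2{\varepsilon^2},\quad\Delta=2TD,\quad\Lambda=mTD.\tag{6.2}$$
Let $\Gamma$ be the graph of Proposition 6.1 for $q=4\tau$. It has $T$ vertices, and its chromatic number exceeds $\tau$.

Let $W\ge1$ be an integer and $[W]=\{1,\dots,W\}$. We use a standard expander: a set $H\subset[W]^2$ that is the union of the graphs of $D$ permutations and meets $A\times B$ whenever $|A|,|B|\ge\varepsilon W$. Such a set exists. A random permutation misses a given $A\times B$ with probability at most $(1-\varepsilon)^{|A|}\le e^{-\varepsilon^2W}$, and $4^We^{-D\varepsilon^2W}<1$.

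Let $X$ be the union of the sets $X_a=\{a\}\times[W]$ over all vertices $a$ of $\Gamma$, so that $N=TW$. Define the set $E$ of *edges* and the set $\Phi$ of *forbidden pairs* by
$$E=\bigcup_{a\to b}X_a\times X_b,$$
$$\Phi=\{((a,i),(a',j)):\ a\to b\to a'\text{ for some }b,\ (i,j)\in H\}.$$
Each point is the first element of at most $TD$ forbidden pairs and the second element of at most $TD$.

Two edges $(x,z)$ and $(z,y)$ *conflict* if $(x,y)\in\Phi$. Each edge conflicts with at most $\Delta$ others. A set $A\subset E$ is *admissible* if no two of its edges conflict.

Let $\succeq_A$ be the reflexive and transitive closure of an admissible set $A$. It is a partial order, since $\Gamma$ is acyclic. Moreover,
$$(x,y)\in\Phi\ \Longrightarrow\ x\not\succeq_Ay.\tag{6.3}$$
Indeed, by Proposition 6.1 a path in $A$ from $x$ to $y$ would have exactly two edges, and these would conflict.

PROPOSITION 6.2. *Any $m$ admissible sets $A_1,\dots,A_m$ leave at least $W^2/(2\tau^2)$ edges uncovered.*

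*Proof.* Define the *type* of $z\in X$ as the set of all $i$ such that some $X_a$ contains at least $\varepsilon W$ points $x$ with $(x,z)\in A_i$. If $i$ belongs to the type of $z$, then each $X_{a'}$ contains fewer than $\varepsilon W$ points $y$ with $(z,y)\in A_i$. Otherwise the property of $H$ would give two conflicting edges in $A_i$.

There are at most $\tau$ types. For each $a$, choose a set $Y_a\subset X_a$ with $|Y_a|\ge W/\tau$ whose points all have the same type $S_a$. Since the chromatic number of $\Gamma$ exceeds $\tau$, there is an arc $a\to b$ with $S_a=S_b$.

If $i\in S_a$, then each point of $Y_a$ begins fewer than $\varepsilon W\le|Y_b|/(2m)$ edges of $A_i$ that end in $Y_b$. If $i\notin S_a$, then each point of $Y_b$ ends fewer than $\varepsilon W\le|Y_a|/(2m)$ edges of $A_i$ that begin in $Y_a$. In both cases $A_i$ covers at most a fraction $1/(2m)$ of $Y_a\times Y_b$. So at least $|Y_a||Y_b|/2\ge W^2/(2\tau^2)$ edges remain uncovered. ∎

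PROPOSITION 6.3. *Let $1\le n\le N$. There is a family $\mathcal B$ of subsets of $E$ such that:*

(1) *$|\mathcal B|\le\exp\big(8\Lambda N^2\sqrt{n/N}\big)$;*

(2) *$|B|\ge W^2/(2\tau^2)$ for each $B\in\mathcal B$;*

(3) *if $A$ is admissible and $\succeq_A$ has a weak $(n,m)$-representation, then $A\cap B=\emptyset$ for some $B\in\mathcal B$.*

*Proof.* Let $F,K_1,\dots,K_m$ be a weak representation of $\succeq_A$, where $A$ is admissible. Let $i\le m$ and $f=(x,y)\in\Phi$. By (6.3) we have $F(x)-F(y)\notin K_i$. So there is a linear function $\ell_{i,f}$ that is nonnegative on $K_i$ and negative at $F(x)-F(y)$. The set
$$U_{i,f}=\{z\in X:\ell_{i,f}(F(z)-F(y))\ge0\}$$
contains $y$ and does not contain $x$. Put
$$A_i=\{(z,z')\in E:\ z'\in U_{i,f}\Rightarrow z\in U_{i,f}\ \text{ for all }f\in\Phi\}.$$

Each $A_i$ is admissible. Indeed, if $(x,z),(z,y)\in A_i$ and $f=(x,y)\in\Phi$, then $y\in U_{i,f}$ would imply $z\in U_{i,f}$ and then $x\in U_{i,f}$. Further, an edge $(z,z')$ with $F(z)-F(z')\in K_i$ belongs to $A_i$. Hence $A$ is disjoint from $B=E\setminus\bigcup_iA_i$.

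Let $\mathcal B$ consist of all sets $B$ obtained in this way. Then (3) holds, and (2) follows from Proposition 6.2.

The set $B$ is determined by the signs of the numbers $\ell_{i,f}(F(z)-F(y))$. These are polynomials of degree $2$ in the coordinates of $F$ and the coefficients of the functions $\ell_{i,f}$. Since $m|\Phi|\le\Lambda N$, there are at most $2\Lambda N^2$ polynomials and at most $nN+n\Lambda N\le2\Lambda nN$ variables. Adding dummy polynomials and variables, we obtain from Theorem 2.1 that
$$|\mathcal B|\le(16eN/n)^{2\Lambda nN}.$$
Now (1) follows from the inequality $\ln(16e\xi)\le4\sqrt\xi$ for $\xi\ge1$. ∎

THEOREM 6.1. *There is an absolute constant $C$ with the following property. For all $N\ge2$ and $m\ge1$ there is a partial order on $N$ points such that each of its weak $(n,m)$-representations has*
$$n\ge N/C^m .$$

*Proof.* First let $N=TW$, and use the construction above. Mark each edge independently with probability $\theta=1/(\Delta+1)$. Let $A$ consist of the marked edges that conflict with no marked edge. Then $A$ is admissible, and each edge belongs to $A$ with probability at least $\theta(1-\theta)^\Delta\ge\theta/e$.

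Let $B\subset E$. By the greedy procedure we can choose at least $|B|/(\Delta+1)^2$ edges of $B$ whose closed neighbourhoods in the conflict graph are pairwise disjoint. These edges belong to $A$ independently, so
$$\Pr(A\cap B=\emptyset)\le\exp\left(-\frac{|B|}{e(\Delta+1)^3}\right).\tag{6.4}$$

Put
$$\gamma=\frac1{16e\Lambda T^2\tau^2(\Delta+1)^3},$$
and let $n$ be the greatest integer less than $\gamma^2N$. Suppose that $n\ge1$. By Proposition 6.3 and (6.4), the probability that $\succeq_A$ has a weak $(n,m)$-representation is at most
$$\exp\left(8\Lambda N^2\sqrt{n/N}-\frac{W^2}{2e\tau^2(\Delta+1)^3}\right)=\exp\Big(8\Lambda N^2\big(\sqrt{n/N}-\gamma\big)\Big)<1 .$$
So for some $A$, every weak representation of $\succeq_A$ with $m$ cones has at least $\gamma^2N$ criteria. If $n<1$, this conclusion is trivial.

For an arbitrary $N\ge T$, apply this to $T\lfloor N/T\rfloor\ge N/2$ points and add incomparable points. We obtain the bound $\gamma^2N/2$. By (6.2), there is an absolute constant $C$ such that $2/\gamma^2\le C^m$ and $T\le C^m$ for all $m\ge1$. This proves the theorem for $N\ge T$. For $N<T$ we have $N/C^m<1$, and there is nothing to prove. ∎

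COROLLARY 6.1. *There is $c>0$ such that, for $4\le n\le N$,*
$$c\log(2N/n)\le\mu_p(N,n)\le\log(N/n)+4 .$$

*Proof.* For the upper bound, apply Theorem 3.2 with $m=1+\lceil\log(N/(n-3))\rceil$ and note that $n-3\ge n/4$. For the lower bound, let $m=\mu_p(N,n)$. Theorem 6.1 gives $m\log C\ge\log(N/n)$. Since $m\ge1$, we get $m(1+\log C)\ge\log(2N/n)$. ∎

## 7. Scalarization

The bounds of Sections 4 and 6 restrict scalarization itself. They cannot be avoided by replacing the functions $p_{u,K_i}$ with other sublinear functions.

A point $\bar x\in S\subset X$ is called *minimal* in $S$ if there is no $x\in S\setminus\{\bar x\}$ with $\bar x\succeq x$.

DEFINITION 7.1. An *$(n,m)$-scalarization* of $\succeq$ consists of a mapping $F:X\to\mathbb R^n$ and sublinear functions $p_1,\dots,p_m:\mathbb R^n\to\mathbb R$ with the following property. For every $S\subset X$, a point $\bar x\in S$ is minimal in $S$ if and only if it solves each of the $m$ problems
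$$\min p_i(F(x)-F(\bar x))\quad\text{subject to }x\in S .$$

THEOREM 7.1. *The following hold for all $N\ge2$ and $m\ge1$, with an absolute constant $C$.*

(1) *Every preference has a $(5,2\lceil\log N\rceil)$-scalarization, and every partial order has a $(\lceil N/2^{m-1}\rceil+3,\,m)$-scalarization. In both cases one can take $p_i=p_{u,K_i}$.*

(2) *For some acyclic preference, every scalarization uses at least $\log N-2\log\log N-C$ functions.*

(3) *For some partial order, every $(n,m)$-scalarization has $n\ge N/(2C^m)$.*

*Proof.* (1) Take the representations of Section 3, and let $x\ne\bar x$. If $\bar x\succeq x$, then $F(\bar x)-F(x)$ is interior to some $K_i$. Otherwise it lies in no $K_i$. By (2.1), the number $\min_ip_{u,K_i}(F(x)-F(\bar x))$ is negative in the first case and positive in the second. Since $p_{u,K_i}(0)=0$, the assertion follows.

(2), (3) Consider an $(n,m)$-scalarization. Taking two-point sets $S$, we see that for $x\ne y$,
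$$x\succeq y\iff\min_ip_i(F(y)-F(x))<0 .$$
Add one injective criterion to $F$, and denote the resulting mapping by $\tilde F$. Let $K_i$ be the cone generated by the differences $\tilde F(x)-\tilde F(y)$ with $p_i(F(y)-F(x))<0$. It is finitely generated, hence closed.

If $x\ne y$ and $\tilde F(x)-\tilde F(y)\in K_i$, then this nonzero vector is a nontrivial nonnegative combination of the generators. Sublinearity gives $p_i(F(y)-F(x))<0$. Thus we have a weak $(n+1,m)$-representation, and Theorems 4.1 and 6.1 apply. ∎

COROLLARY 7.1. *There is a closed partial order on a countable compact metric space that has no weak $(n,m)$-representation for any $n$ and $m$, even with discontinuous criteria.*

*Proof.* For each $k$, let $X_k$ be the partially ordered set of Theorem 6.1 with $m=k$ and $N>kC^k$. Let $X$ be the one-point compactification of the disjoint union of the sets $X_k$. Points of different sets are incomparable, and the point $\infty$ is comparable only with itself. This order is closed, since every sequence of distinct comparable pairs tends to $(\infty,\infty)$. A weak $(n,m)$-representation would restrict to a weak $(k,k)$-representation of $X_k$ for $k=\max(n,m)$, which is impossible. ∎

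*Remark 7.1.* The thresholds for logarithmically many cones are exact: five criteria for all preferences, and four for acyclic preferences and for pre-orders. So is the leading term $\log N$ of $\mu_a(N,n)$ for $n\ge4$. Three quantities are not determined here:

- the best constant in Theorem 6.1, for which our proof gives a value much larger than the base $2$ of Theorem 3.2;
- the factor between $1$ and $2$ in the growth of $\mu(N,5)$;
- the best exponents in Theorem 5.1.
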